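# The Minimax Risk Of Robust Location In High Dimension, With And Without Knowing The Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust estimator is customarily compared with the best asymptotically linear one. We compare with *all* estimators. The model is $k$-dimensional normal location with identity covariance, contamination $r/\sqrt n$, and mean square error. First the sample size $n$ and then $k$ tend to infinity, with $r=\rho\sqrt k$. On this scale, bias and variance are of equal order.

For every $\rho\ge 2/(\pi-2)\approx1.752$, the minimax risk is $(1+o(1))(k+\frac\pi2r^2)$: the variance of the mean plus the squared bias of the univariate median. This formula is false for every $0<\rho<1$. For all $\rho$ we determine the risk within 26%, and as $\rho\to0$ its excess over $k$ is asymptotic to $4r^2\log(1/\rho)$.

A single estimator, which is not told the radius, attains the minimax risk for all $\rho$ above an absolute constant. It also attains the leading term of the excess as $\rho\to0$.

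*Key Words and Phrases:* Infinitesimal contamination neighborhoods; increasing dimension; exact minimax constant; unknown radius; inefficiency; spiked matrices; deconvolution.

*AMS/MSC classification:* 62F35, 62C20, 62H12.

## 1 Introduction and Summary

### 1.1 The Yardstick

by which Rieder, Kohl and Ruckdeschel (2008; RKR henceforth) measure the cost of an unknown radius is the minimax risk among asymptotically linear estimators (ALE's). For normal location they find a cost of 18.1% in dimension one. The cost decreases to 0 as $k\to\infty$, and the minimum $L_1$-estimate becomes nearly optimal, with risk about $k(1+r^2)$.

No ALE can do better, since $\mathrm E\,\eta x'=\mathbb I_k$ forces $\sup|\eta|^2\ge \mathrm E|\eta|^2\ge k$. But Tukey's median has risk of order $k+r^2$; confer Chen, Gao and Ren (2018). So for large $k$ the yardstick itself is wrong. This raises two questions: what is the minimax risk, and does one need the radius to attain it?

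### 1.2 In This Paper

we keep the neighborhoods, the loss, and the order of limits of RKR, and admit every estimator.

The difficulty lies at $r\asymp\sqrt k$. There the contamination can be detected, but its direction can be estimated only up to an angle that does not vanish. Our upper bound rests on two observations.

- The contamination *along its true directions* can be estimated consistently, although these directions cannot (Lemma 3.4).
- The competing explanations of the data then have a common center. This follows from the Cauchy–Schwarz inequality, applied to the coordinatewise median in a suitably chosen basis (Lemmas 4.1 and 4.2).

### 1.3 Three Conclusions

follow, as $k\to\infty$ with $r=\rho\sqrt k$.

(i) *For $\rho\ge2/(\pi-2)$, efficiency need not be traded for robustness.* The least possible variance $k$ and the least possible squared bias $\frac\pi2r^2$ simply add up to the minimax risk.

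(ii) *Small radii behave differently.* For $0<\rho<1$, the classical two-point contamination is not least favorable. A contamination hidden in a random direction does more harm.

(iii) *Large and negligible radii need not be known.* One estimator has inefficiency tending to 1, relative to all estimators, for every $\rho$ above an absolute constant $\rho_1$ and for $r=o(\sqrt k)$. In between, its limiting inefficiency is at most 1.83. For each $\rho>0$, the inefficiency of every ALE is at least of order $k$.

### 1.4 Comparison With Earlier Work

The bias $\sqrt{\pi/2}\,r$ and its two-point lower bound go back to Huber (1964).

*Rates.* The order $k+r^2$ is due to Chen, Gao and Ren (2018). Peng and Neykov (2026) give rates near breakdown. That rates can be attained without knowing the radius is shown by Dalalyan and Minasyan (2022) and Jain, Orlitsky and Ravindrakumar (2022). For confidence sets this fails; confer Diakonikolas, Gao, Kane and Luo (2026).

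*Constants.* When sampling error is negligible, Diakonikolas et al. (2018) come within a factor $\sqrt2$ of the optimal error. Gupta, Hopkins and Price (2024) show that such a Jung factor is unavoidable if only a covariance bound is assumed. We know of no earlier exact constant for this model when $r\asymp\sqrt k$.

*Borrowed ideas.* Filtering, and trusting the mean outside a spectral subspace, come from Diakonikolas et al. (2016, 2018) and Lai, Rao and Vempala (2016). Hidden directions are used by Diakonikolas, Kane and Stewart (2017), and our second moment calculation is that of Montanari, Reichman and Zeitouni (2015). Lemma 3.4 combines the normality of random projections (Diaconis and Freedman 1984) with the usual Fourier correction for normal measurement error.

### 1.5 Left Open

are the exact risk for $0<\rho<2/(\pi-2)$ and the least possible $\rho_1$; our proof gives a very large one. We do not quantify how large $n$ must be in terms of $k$. The estimator establishes the bounds and is not meant for computation.

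Section 2 states the results and Section 3 constructs the estimator. The proofs are in Section 4, and Section 5 tabulates the bounds.

## 2 General Concept

### 2.1 Setup

The observations are i.i.d. with a law from
$$\mathcal U_n(\theta,r)=\big\{(1-r/\sqrt n)\,\mathcal N(\theta,\mathbb I_k)+(r/\sqrt n)\,H \;\big|\; H\text{ any probability}\big\}.$$
For any sequence $S=(S_n)$ of estimators, possibly randomized, put
$$\operatorname{maxMSE}_k(S,r)=\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\mathbb R^k}\ \sup_{Q\in\mathcal U_n(\theta,r)}\int M\wedge n|S_n-\theta|^2\,dQ^n .$$
The minimax risk and the inefficiency are
$$R_k(r)=\inf_S\operatorname{maxMSE}_k(S,r),\qquad \operatorname{relMSE}_k(S,r)=\frac{\operatorname{maxMSE}_k(S,r)}{R_k(r)} .$$

We write $\gamma$ for the standard normal law in any dimension, and $\mathrm E$ and $\|\cdot\|$ for its integral and $L_2$-norm. The symbols $\mathbb E$ and $\mathbb P$ refer to data and priors. The univariate density and upper tail are $\varphi$ and $\bar\Phi$.

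### 2.2 Theoretical results

**Theorem 2.1** (known radius)

(a) *For all $k$ and $r$, we have $R_k(r)\ge k+\frac\pi2r^2$.*

(b) *For every $\rho\ge0$,*
$$\limsup_{k\to\infty}k^{-1}R_k(\rho\sqrt k)\le1+B_{\rm kn}(\rho),\qquad B_{\rm kn}(\rho)=\max\{\tfrac\pi2\rho^2,\ \rho+\rho^2\}. \tag{2.1}$$
*In particular,*
$$\lim_{k\to\infty}k^{-1}R_k(\rho\sqrt k)=1+\tfrac\pi2\rho^2\qquad\text{for all }\rho\ge\frac2{\pi-2}. \tag{2.2}$$

(c) *For $0<\rho<1$, we have $\liminf_k k^{-1}R_k(\rho\sqrt k)>1+\frac\pi2\rho^2$.*

(d) *As $\rho\to0$, both the lower and the upper limit in $k$ of $k^{-1}R_k(\rho\sqrt k)$ are $1+(4+o(1))\rho^2\log(1/\rho)$.*

**Theorem 2.2** (unknown radius) *There are an absolute constant $\rho_1$ and estimators $S^{(k)}$, not depending on $r$, such that, as $k\to\infty$ and uniformly for $\rho$ in bounded sets,*
$$k^{-1}\operatorname{maxMSE}_k(S^{(k)},\rho\sqrt k)\le1+B_{\rm un}(\rho)+o(1),$$
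*where $B_{\rm un}(0)=0$ and otherwise*
$$B_{\rm un}(\rho)=\tfrac\pi2\rho^2+\mathbf I(\rho<\rho_1)\,\min\Big\{\rho+\rho^2,\ \rho^2\big(12+2\sqrt{\log^+(1/\rho)}\big)^2\Big\}. \tag{2.3}$$

Division by the bound of Theorem 2.1(a) gives the following.

**Corollary 2.3** *For every $b<\infty$, $\operatorname{relMSE}_k(S^{(k)},r)\to1$ uniformly for $\rho_1\sqrt k\le r\le b\sqrt k$, and along every sequence $r=o(\sqrt k)$. The upper limit of its supremum over $[0,b\sqrt k]$ is at most $1.83$.*

## 3 The Estimator

### 3.1 The limit experiment

Put $\epsilon_n=\sqrt{k/n}$ and $\theta=\epsilon_n\Delta$. As $n\to\infty$, one observes
$$Z(\psi)=\mathrm E\,s\psi+k^{-1/2}W(\psi),\qquad \psi\in L_2(\gamma),\qquad s=\Delta'x+g-\rho . \tag{3.1}$$
Here $W$ is Gaussian white noise on $L_2(\gamma)$. The contamination $g\in L_2(\gamma)$ satisfies $g\ge0$ and $\mathrm E\,g=\rho$.

**Proposition 3.1** *Fix $A,\bar\rho,\varepsilon>0$. Let either $\rho\le\bar\rho$ be known and $B=B_{\rm kn}$, or $\rho\in[0,\bar\rho]$ be unknown and $B=B_{\rm un}$. Then there are estimators in (3.1) such that, as $k\to\infty$,*
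$$\sup_{|\Delta|\le A,\ \rho,\ g}\ \mathbb P\big(|\hat\Delta-\Delta|^2>1+B(\rho)+\varepsilon\big)\to0 .$$

The construction uses a small $\delta\le\frac1{10}$ and a large integer $N$, chosen first, and then a large integer $m_0$. None of them depends on $k$. Put
$$C_0=m_0^3,\qquad \tau=e^{-\sqrt{m_0}},\qquad \psi_c(t)=(t-c)_+\quad(c=0,\dots,N).$$
"With high probability" means with probability tending to 1, uniformly in the parameters.

For weights $\delta_j$ with sum at most 1, randomization splits $Z$ into independent copies with noise levels $(\delta_jk)^{-1/2}$. We spend total weight $\delta$ in Subsection 3.2 and $\delta$ in Subsection 3.4. The *main copy* has weight $1-2\delta$.

### 3.2 Cleaning

Write any $h\in L_2(\gamma)$ as $h=\rho+b'x+f$, with $f$ orthogonal to the affine functions. Let $\mathcal H_k$ consist of those $h$ for which $\rho$ is one of the radii allowed in Proposition 3.1 and
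$$\|h_-\|\le\tau,\qquad |b|\le C_0,\qquad \mathrm E\,|f|\big(1+(u'x)^4\big)\le C_0, \tag{3.2}$$
$$\mathrm E\,|f|\,\Big|\sum_{l=1}^m\big(\psi(u_l'x)-\mathrm E\psi\big)\Big|\le C_0\,m^{7/8}. \tag{3.3}$$
These bounds are required for all unit vectors $u$, all orthonormal systems $u_1,\dots,u_m$, and all $\psi\in\{t^2,\psi_0,\dots,\psi_N\}$.

**Lemma 3.2** *If $m_0$ is large, copies of total weight $\delta$ yield a function $w\colon\mathbb R^k\to[0,1]$ such that, with high probability, $ws=\Delta'x+h+\mathrm{const}$ for some $h\in\mathcal H_k$ with $\mathrm E\,h=\rho$.*

In each remaining copy, replace $Z(\psi)$ by $Z(w\psi)$, and add independent white noise of the same level evaluated at $\sqrt{1-w^2}\,\psi$. The noise is then white again, and the signal is $ws$. From now on we condition on $w$, so that $h$ is fixed.

The main copy gives
$$T=Z(x)\sim\mathcal N\Big(\Delta+b,\ \frac{\mathbb I_k}{(1-2\delta)k}\Big). \tag{3.4}$$
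Let $Z^\circ$ be $Z$ composed with the projection onto the orthogonal complement of the affine functions. It has signal $f$ and is independent of $T$. It remains to estimate $b$ from noisy observations of $f$.

### 3.3 The suspicious subspace

**Lemma 3.3** *The main copy of $Z^\circ$ yields a subspace $\hat V$, of fixed dimension $D=O(m_0^{24})$, such that with high probability*
$$\mathrm E\,f\,(u'x)^2<1+3\delta,\qquad \mathrm E\,f\,\psi_c(u'x)<6\,\bar\Phi(c)^{1/2} \tag{3.5}$$
*for all unit vectors $u\perp\hat V$ and all $c=0,\dots,N$.*

### 3.4 Indirect observation of the true directions

Condition on $\hat V$, with orthonormal basis $v_1,\dots,v_D$. Put
$$F(y)=\mathrm E\,fe^{iy'x},\qquad \Gamma(y)=\mathrm E\,f\,x\,e^{iy'x},\qquad G(y)=\Gamma(y)-iyF(y).$$
For a finitely supported rational sequence $t$, write $v_t=\sum t_jv_j$.

Define $v_{D+1},v_{D+2},\dots$ recursively as the vectors $\operatorname{Re}G(v_t)$ and $\operatorname{Im}G(v_t)$. We use a fixed enumeration in which every $t$ occurs with both parts, and in which $v_m$ involves only its predecessors. By (3.2), each $v_m=v_m(f)$ is bounded uniformly in $k$.

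**Lemma 3.4** *Copies of $Z^\circ$ of total weight $\delta$ yield estimates of all the numbers $v_j'v_l$ and $F(v_t)$. Each estimate is consistent as $k\to\infty$, uniformly in $h\in\mathcal H_k$ and in $v_1,\dots,v_D$.*

Hence, for some $L_k\to\infty$, the first $L_k$ of these numbers are all estimated with error less than $1/L_k$, with high probability.

### 3.5 The center

Call $h\in\mathcal H_k$ *plausible* if it satisfies (3.5) and its first $L_k$ numbers are within less than $1/L_k$ of their estimates.

**Lemma 3.5** *Let $\delta$ be small, $N$ large, and then $m_0$ large. For all large $k$, whatever the data, there is a $\hat b\in\hat V$ such that*
$$|b-\hat b|^2\le B(\rho)+\varepsilon/2\qquad\text{for all plausible }h=\rho+b'x+f. \tag{3.6}$$

Take the $\hat b$ of least norm. It is measurable, because plausibility is an open condition and (3.6) need only be checked on a countable dense subset of $\mathcal H_k$. The estimator is
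$$\hat\Delta=T-\hat b .$$

**Proof of Proposition 3.1** The true $h$ is plausible with high probability. The noise in (3.4) is independent of $\hat b$. Therefore
$$|\hat\Delta-\Delta|^2=(1-2\delta)^{-1}+|b-\hat b|^2+o_P(1),$$
and (3.6) applies. ////

## 4 Lemmas and Proofs

### 4.1 Lower bounds

The laws $(1-\rho\epsilon_n)\mathcal N(\epsilon_n\Delta,\mathbb I_k)+\epsilon_n\,g\gamma$ belong to $\mathcal U_n(\epsilon_n\Delta,\rho\sqrt k)$. Their densities are $1+\epsilon_ns_n$ with $s_n\to s$ in $L_2(\gamma)$, so the product experiments converge to (3.1). By the asymptotic minimax theorem (Le Cam 1986; Chap. 7), $k^{-1}R_k(\rho\sqrt k)$ is at least any Bayes risk for $\Delta$ in (3.1).

Take a prior on $g$ under which $b=\mathrm E\,xg$ is bounded, and independently $\Delta\sim\mathcal N(0,a\mathbb I_k/k)$. Given $b$ and $T=Z(x)$, the vector $\Delta$ has mean $\frac a{1+a}(T-b)$ and total variance $\frac a{1+a}$. As $a\to\infty$, the dependence of the law of $T$ on $b$ vanishes in total variation. Thus
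$$k^{-1}R_k(\rho\sqrt k)\ge1+\mathbb E\,\big|b-\mathbb E(b\,|\,Z^\circ)\big|^2 . \tag{4.1}$$

**Proof of Theorem 2.1(a)** Take $g=\sqrt{2\pi}\,\rho\,(\pm x_1)_+$ with a fair sign. Both choices have the same nonaffine part, and $b=\pm\sqrt{\pi/2}\,\rho\,e_1$. ////

**Proof of Theorem 2.1(c) and of the lower bound in (d)** Let $g=q(v'x)$, with $v$ uniform on the unit sphere. Let $q_j$ be the normalized Hermite coefficients of $q$. Put
$$\xi(m)=\sum_{j\ge2}q_j^2m^j,\qquad \ell(m)=-\tfrac12\log(1-m^2)\ge \tfrac12m^2 .$$
We claim that the right side of (4.1) tends to $1+q_1^2$, provided
$$\xi\le\vartheta\,\ell\ \text{ on }[0,1)\quad\text{for some }\vartheta<1. \tag{4.2}$$

Let $\tilde v$ be drawn from the posterior. Let $L$ be the likelihood ratio of the mixture law of $Z^\circ$ against pure noise, so that $\mathbb P(L\le t)\le t$. The inner product of two independent uniform directions has density at most $C\sqrt k\,(1-m^2)^{(k-3)/2}$. Bounding $1/L$ by $1/t$ on $\{L>t\}$ gives, for $a>0$,
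$$\mathbb P(|v'\tilde v|>a)\le t+\frac{C\sqrt k}{t}\int_{a<|m|<1}e^{k\xi(m)}(1-m^2)^{(k-3)/2}\,dm .$$
By (4.2) the integral is exponentially small. Hence $\mathbb E|\mathbb E(v|Z^\circ)|^2=\mathbb E\,v'\tilde v\to0$, which proves the claim.

For (c), let $q^{c}(t)=\rho\,(t-c)_+/\mathrm E(x_1-c)_+$. At $c=0$,
$$\xi(m)=\rho^2\big(\sqrt{1-m^2}+m\arcsin m-1\big)\le\rho^2\ell(m),$$
because $\arcsin m\le m/(1-m^2)$. For $c>0$, the triangle inequality gives
$$\sqrt\xi\le\big(\rho+\sqrt2\,\|q^c-q^0\|\big)\sqrt\ell .$$
So (4.2) holds if $\rho<1$ and $c$ is small. The normal mean excess function is strictly decreasing, so
$$q_1=\frac{\rho\,\bar\Phi(c)}{\mathrm E(x_1-c)_+}>\sqrt{\pi/2}\,\rho .$$

For (d), take $q=\rho\,\mathbf I(t>c)/\bar\Phi(c)$ with $\bar\Phi(c)=4\rho^2$. Then $\xi(m)\le m^2/4$ and $q_1\ge\rho c$, while $c^2\sim4\log(1/\rho)$. ////

### 4.2 Centers

Let $\hat V\subset V$ be Euclidean spaces, and write $z=(x,\zeta)\in V\times\mathbb R$. A *configuration* is a finite family of finite nonnegative measures with finite second moments,
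$$h_i=(\rho_i+b_i'x+\beta_i\zeta)\,\gamma+f_i ,\qquad\rho_i>0,$$
where each $f_i$ annihilates the affine functions, and the following hold for some $\sigma\in[0,2]$.

- **(C1)** The marginal $f$ of $f_i$ on $V$ does not depend on $i$.
- **(C2)** $\int\zeta\,\phi(x)\,df_i=0$ for all bounded measurable $\phi$, and hence for all $\phi$ of linear growth.
- **(C3)** For all unit vectors $u\in V\times\mathbb R$ orthogonal to $\hat V$, and $c=0,\dots,N$,
$$\int(u'z)^2df_i\le\sigma,\qquad\int\psi_c(u'z)\,df_i\le7\,\bar\Phi(c)^{1/2}.$$

For probability weights $\lambda_i$, we write $\langle\cdot\rangle$ for the $\lambda$-average over $i$.

**Lemma 4.1** *Let $t\in\hat V$ and $e_i=b_i-t$, and suppose that $a=\langle e_i\rangle$ is orthogonal to $\hat V$. For any $K_i>0$ put*
$$c_i=K_i/\langle K_i\rangle,\qquad d_i=e_i-c_ia,\qquad \mathcal E=\langle|e_i|^2+\beta_i^2\rangle .$$
*Let $\chi\colon\mathbb R\to[-\omega,\omega]$ be odd, with $\mathrm E\,x_1\chi(x_1)=1$ and $\mathrm E\,\chi^2=\nu$. Let $\rho_0$ be any one of the radii. Then*
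$$\mathcal E^2\le\langle\rho_iK_i\rangle\,\mathcal Q, \tag{4.3}$$
*where*
$$\mathcal Q=\Big\langle\frac{\rho_i|e_i|^2+\big[\rho_i(\nu-1)+\rho_0(\omega^2-\nu)\big]|d_i|^2+(\rho_i+\sigma)\beta_i^2}{K_i}\Big\rangle+\frac{\sigma|a|^2}{\langle K_i\rangle}.$$

**Proof** Choose orthonormal coordinates on $V$ in which $\langle d_id_i'/K_i\rangle$ is diagonal, with entries $s_j\ge0$. Put
$$\eta(x)=(\chi(x_j))_j,\qquad \Psi_i=d_i'\eta(x)+c_i\,a'x+\beta_i\zeta .$$

We have $\mathrm E\,z\Psi_i=(e_i,\beta_i)$ and $\langle d_i\rangle=0$. By (C1) and $t'a=0$,
$$\Big\langle\int\Psi_i\,dh_i\Big\rangle=\langle b_i'e_i+\beta_i^2\rangle=\mathcal E .$$

Since $\Psi_i^2$ is even, (C2) and (C3) give
$$\int\Psi_i^2\,dh_i\le\rho_i\big(|e_i|^2+(\nu-1)|d_i|^2+\beta_i^2\big)+\sigma\beta_i^2+\int(d_i'\eta+c_ia'x)^2\,df .$$
By the choice of coordinates, and because $\langle d_i\rangle=0$,
$$\Big\langle\frac{(d_i'\eta+c_ia'x)^2}{K_i}\Big\rangle=\sum_js_j\,\chi(x_j)^2+\frac{(a'x)^2}{\langle K_i\rangle}.$$
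Now $\int(a'x)^2df\le\sigma|a|^2$. If $h_0$ is the measure of mass $\rho_0$, then
$$\int\chi(x_j)^2\,df=\int\chi(x_j)^2\,dh_0-\rho_0\nu\le\rho_0(\omega^2-\nu).$$
Hence $\langle K_i^{-1}\int\Psi_i^2\,dh_i\rangle\le\mathcal Q$. The Cauchy–Schwarz inequality for the measure $\lambda_i\,h_i(dz)$ yields (4.3). ////

Define
$$\kappa(\rho)=\min\Big\{\sqrt{\rho(\rho+\sigma)},\ \min_{0\le c\le N}\big((c+1)\rho+10e^{-c^2/4}\big)\Big\},$$
where $c$ runs through the integers.

**Lemma 4.2** (a) *If all $\rho_i=\rho$, there is a $t\in\hat V$ such that, for all $i$,*
$$|b_i-t|^2+\beta_i^2\le\rho\max\{\tfrac\pi2\rho,\ \rho+\sigma\}.$$

(b) *There are absolute constants $\rho_1$ and $N_1$ such that, if $N\ge N_1$, some $t\in\hat V$ satisfies, for all $i$,*
$$|b_i-t|^2+\beta_i^2\le\tfrac\pi2\rho_i^2+\kappa(\rho_i)^2\,\mathbf I(\rho_i<\rho_1).$$

**Proof** Let $t\in\hat V$ minimize $\max_i(|b_i-t|^2+\beta_i^2)/\rho_i^2$, and call the minimum $\vartheta$. By the first order condition, there are weights $\lambda$, carried by the maximizing indices, with $\langle e_i\rangle\perp\hat V$. For these weights $\mathcal E=\vartheta\langle\rho_i^2\rangle$.

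(a) Take $K_i=K=\max\{\frac\pi2\rho,\rho+\sigma\}$ and $\chi=\sqrt{\pi/2}\,\operatorname{sign}$, so that $\nu=\omega^2=\frac\pi2$. Since $\langle|e_i|^2\rangle=\langle|d_i|^2\rangle+|a|^2$,
$$K\mathcal Q=\tfrac\pi2\rho\,\langle|d_i|^2\rangle+(\rho+\sigma)\big(|a|^2+\langle\beta_i^2\rangle\big)\le K\mathcal E .$$
By (4.3), $\mathcal E\le\rho K$.

(b) We proceed in five steps. Let $\hat b_i$ be the projection of $b_i$ on $\hat V$, and put $p_i^2=|b_i-\hat b_i|^2+\beta_i^2$.

*Step 1: inside $\hat V$.* Apply the opening argument to the marginals on $\hat V$, with an independent normal $\zeta$. There $a=0$ and $\beta_i=0$. With $K_i=\frac\pi2\rho_i$ and $\chi$ as in (a), we get $\mathcal Q=\mathcal E$. So some $t_0\in\hat V$ satisfies
$$|\hat b_i-t_0|^2\le\tfrac\pi2\rho_i^2\qquad\text{for all }i. \tag{4.4}$$

*Step 2: outside $\hat V$.* We have $p_i=\int u'z\,dh_i$ for a unit vector $u\perp\hat V$. Cauchy–Schwarz and (C3) give $p_i^2\le\rho_i(\rho_i+\sigma)$. Integrating $u'z\le c+\psi_c(u'z)+\psi_c(-u'z)$ gives $p_i\le(c+1)\rho_i+14\,\bar\Phi(c)^{1/2}$. Finally, since $\mathrm E\psi_c\le\bar\Phi(c)/c$,
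$$0\le\int\psi_c(-u'z)\,dh_i\le(\rho_i/c-p_i)\,\bar\Phi(c)+7\,\bar\Phi(c)^{1/2}.$$
Thus
$$p_i\le\kappa(\rho_i),\qquad p_i\le\rho_i/c+7\,\bar\Phi(c)^{-1/2}\quad(1\le c\le N). \tag{4.5}$$

*Step 3: two radii.* The marginals of $h_i$ and $h_j$ on $V$ differ by $(\rho_i-\rho_j+(b_i-b_j)'x)\gamma$. Evaluate this on the half-space $\{(b_j-b_i)'x>4|b_j-b_i|\}$, and use $\bar\Phi(4)\le\varphi(4)/4$. This gives
$$|b_i-b_j|\le\tfrac14\rho_i+\tfrac12\Lambda\rho_j,\qquad\Lambda=2/\varphi(4). \tag{4.6}$$
Put $\alpha=1/(50\Lambda^2)$ and $N_1=\lceil2/\alpha\rceil$. By (4.5) there is an absolute $\rho_*\ge8$ such that $p_i\le\alpha\rho_i$ whenever $\rho_i\ge\rho_*$. Put $\rho_1=4\Lambda\rho_*$.

*Step 4: some $\rho_j<\rho_*$.* Use $t_0$. For $\rho_i<\rho_1$, the assertion follows from (4.4) and (4.5). For $\rho_i\ge\rho_1$, (4.4) for $j$ together with (4.6) gives $|\hat b_i-t_0|\le\rho_i/2$, while $p_i\le\alpha\rho_i$.

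*Step 5: all $\rho_i\ge\rho_*$.* Suppose $\vartheta>\frac\pi2$. By (4.4), $\vartheta\le\frac\pi2+\alpha^2$. Keep only the maximizing indices, and let $\rho_0$ be their least radius. With $K_i=\frac\pi2\rho_i$ we have $\mathcal E>\langle\rho_iK_i\rangle$. So (4.3) gives a contradiction once we find $\chi$ with $\mathcal Q\le\mathcal E$.

Since $|\beta_i|\le\alpha\rho_i$ and $|c_ia|\le\alpha\rho_i$, both $|e_i|$ and $|d_i|$ lie in $[\rho_i,2\rho_i]$. By (4.6), then, $\rho_i\le\Lambda\rho_0$. Put
$$s=\langle\rho_i-\rho_0\rangle/\rho_0\le\Lambda .$$
The component of $d_i$ orthogonal to $\hat V$ has length at most $2\alpha\Lambda\rho_0$, and $\langle|c_i-1|\rangle\le2s$. Therefore
$$\langle|d_i|^2-|e_i|^2\rangle=-\langle c_i^2\rangle|a|^2-2a'\langle(c_i-1)d_i\rangle\le-|a|^2+2|a|\mu,\qquad\mu=4\alpha\Lambda\rho_0s .$$
With $\varpi=\frac\pi2-1$, the definition of $\mathcal Q$ gives
$$\begin{aligned}\tfrac\pi2(\mathcal Q-\mathcal E)={}&\varpi\langle|d_i|^2-|e_i|^2\rangle+\frac{\sigma|a|^2}{\langle\rho_i\rangle}+\Big\langle\Big(\frac\sigma{\rho_i}-\varpi\Big)\beta_i^2\Big\rangle\\&+(\omega^2-\tfrac\pi2)\langle|d_i|^2\rangle-(\omega^2-\nu)\Big\langle\Big(1-\frac{\rho_0}{\rho_i}\Big)|d_i|^2\Big\rangle .\end{aligned}$$
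As $\sigma/\rho_i\le\frac14\le\varpi/2$, the first line is at most
$$2\varpi\mu^2\le32\alpha^2\Lambda^2\rho_0^2s^2\le\frac{\rho_0^2s^2}{64\Lambda^2}.$$

For the second line, let $\chi$ be Huber's influence curve with clipping point $c=s/(16\Lambda^2)\le1$, and the median's if $s=0$. For $c>0$ we have $\omega=c/(1-2\bar\Phi(c))$. From $1-2\bar\Phi(c)\ge\sqrt{2/\pi}\,c\,(1-c^2/6)$ we obtain $\omega^2-\frac\pi2\le c^2$. Moreover,
$$\omega^2-\nu=\omega^2\,\mathrm E(1-x_1^2/c^2)_+\ge\tfrac\pi2\cdot\tfrac43\,c\,\varphi(1)\ge c/2 .$$
So the second line is at most
$$\rho_0^2\big(4\Lambda^2c^2-cs/2\big)=-\frac{\rho_0^2s^2}{64\Lambda^2}.$$
Hence $\mathcal Q\le\mathcal E$. ////

### 4.3 Cleaning

**Proof of Lemma 3.2** For $z\in\mathbb R^m$, let $\mathsf d_m(z)$ be the $L_2$-Wasserstein distance between $\mathcal N(0,1)$ and the empirical law of the coordinates of $z$. The function $\sqrt m\,\mathsf d_m$ is 1-Lipschitz, and $\mathrm E\,\mathsf d_m^2\le Cm^{-1/2}$ by Fournier and Guillin (2015; Theorem 1). Put
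$$\pi_m=(m^{1/8}\mathsf d_m-1)_+\wedge1 .$$
This function is 1-Lipschitz. By Gaussian concentration,
$$\gamma(\pi_m>0)\le P_m:=C\exp(-m^{3/4}/C).$$

*The procedure.* Start with $w=\mathbf I(|x|\le2\sqrt k)$. For each $m=m_0,\dots,k$, repeat the following step $m^4$ times, each time with a fresh copy of weight $\delta m^{-6}/2$. Among the $k\times m$ matrices $U$ with orthonormal columns, pick one that maximizes $Z(w\,\pi_m(U'x))$ up to $m^{-4}$. Then multiply $w$ by $1-\pi_m(U'x)$.

*Its errors.* By Hölder's inequality, the process $U\mapsto W(w\,\pi_m(U'x))$ has $L_2$-increments at most $2P_m^{1/4}|U-\tilde U|_F$. By the Sudakov–Fernique inequality, its expected supremum is at most $2P_m^{1/4}m\sqrt k$. Its variances are at most $P_m$. So its absolute supremum exceeds $(2m+1)P_m^{1/4}\sqrt k$ with probability at most $2e^{-k}$, if $m_0$ is large.

Also $|\mathrm E(\Delta'x-\rho)w\pi_m|\le(A+\bar\rho)P_m^{1/2}$. Thus, for large $m_0$ and with high probability, in every step $Z(w\pi_m)$ is uniformly within $m^{-4}$ of $\mathrm E\,gw\pi_m$.

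*Its effect.* Some step at level $m$ removes $g$-mass at most $\bar\rho m^{-4}$, and $w$ only decreases afterwards. So the final $w$ satisfies
$$\sup_U\mathrm E\,gw\,\pi_m(U'x)\le(\bar\rho+3)\,m^{-4}\qquad(m_0\le m\le k). \tag{4.7}$$
Moreover $\mathrm E(1-w)\le o(1)+\sum_{m\ge m_0}m^4P_m$.

If $|u'x|>3\sqrt m$ and $u$ is a column of $U$, then $\pi_m(U'x)=1$. Hence (4.7) implies $\mathrm E\,gw\,(u'x)^4=O(m_0^2)$.

Since $\mathsf d_m(z)\le1+|z|/\sqrt m$, also $\mathrm E\,gw\,\mathsf d_m(U'x)^4=O(m_0^2)$. By (4.7) and Cauchy–Schwarz,
$$\mathrm E\,gw\,\mathsf d_m(U'x)^2\le4\bar\rho\,m^{-1/4}+O(m_0m^{-2})\qquad(m\ge m_0).$$
For the functions $\psi$ in (3.3), we have $|m^{-1}\sum\psi(z_l)-\mathrm E\psi|\le\mathsf d_m(2+\mathsf d_m)$. So (3.3) holds with $gw$ in place of $|f|$ and with a constant $o(C_0)$. For $m<m_0$, this follows from the moment bound.

*The decomposition.* Put
$$q=-(1-w)(\Delta'x-\rho),\qquad h=gw+\mathrm E\,g(1-w)+q-\mathrm E\,q .$$
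Then $ws-\Delta'x-h$ is constant and $\mathrm E\,h=\rho$. For large $m_0$ and $k$,
$$\|h_-\|\le\|q\|\le(2A+\bar\rho)\big(\mathrm E(1-w)\big)^{1/4}\le\tau .$$
Both $|b|$ and $\|f-gw\|$ are $O(\sqrt{m_0})$. Cauchy–Schwarz now transfers the bounds from $gw$ to $|f|$, which gives (3.2) and (3.3). ////

### 4.4 The suspicious subspace

We use the following result of Benaych-Georges and Nadakuditi (2011; Theorems 2.1 and 2.2). Let $\mathbf G$ be a GOE matrix with spectral edge 2. Add to it a symmetric matrix of fixed rank, with fixed distinct nonzero eigenvalues. Each eigenvalue $\lambda>1$ produces one eigenvalue tending to $\lambda+1/\lambda$. The corresponding unit eigenvector has squared inner product tending to $1-\lambda^{-2}$ with the original one, and to 0 with those of the other nonzero eigenvalues. All remaining eigenvalues are at most $2+o_P(1)$.

**Proof of Lemma 3.3** Put $\sigma_0=(1-2\delta)^{-1/2}$ and $\Sigma=\sigma_0^{-1}\mathrm E\,fxx'$. We observe $\sigma_0^{-1}Z^\circ(xx')=\Sigma+\mathbf G$. By (3.3), $\Sigma$ has at most $2(C_0/a)^8$ eigenvalues of modulus above $a$, for any $a>0$.

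Define $a$ by $2+2a=(1+\delta)+(1+\delta)^{-1}$. Let $\phi$ be continuous and nondecreasing, equal to 0 below $2+a$ and to 1 above $2+2a$. Let $V_1$ be the range of $\phi(\Sigma+\mathbf G)$. By Weyl's inequality, $\dim V_1=O(C_0^8)$ with high probability. For unit $u\perp V_1$,
$$u'\Sigma u\le\big\|\Sigma_+^{1/2}\big(\mathbb I_k-\phi(\Sigma+\mathbf G)\big)\Sigma_+^{1/2}\big\|_{\rm op}.$$
If $\Sigma$ is as in the quoted result, the right side tends to
$$\max_\lambda\ \lambda_+\big[1-\mathbf I(\lambda>1)\,\phi(\lambda+1/\lambda)\,(1-\lambda^{-2})\big]\le1+\delta .$$

By polynomial approximation, the right side is uniformly continuous in $\Sigma$ in operator norm, on bounded sets and uniformly in $k$. By the eigenvalue count, any sequence of our matrices $\Sigma$ has a subsequence which is arbitrarily close to matrices as in the quoted result. So the bound $1+\delta+o_P(1)$ holds uniformly. Since $\sigma_0(1+\delta)<1+3\delta$, the first part of (3.5) holds for $u\perp V_1$.

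For the second part, Hermite expansion and $1-m^j\le j(1-m)$ show that
$$\|\psi_c(u'x)-\psi_c(\tilde u'x)\|\le\bar\Phi(c)^{1/2}|u-\tilde u| .$$
By Sudakov–Fernique and concentration, with high probability the noise in $Z^\circ(\psi_c(u'x))$ is at most $2\bar\Phi(c)^{1/2}$ for all unit $u$.

For each $c$, select orthonormal vectors $u_l$ with $Z^\circ(\psi_c(u_l'x))>3\bar\Phi(c)^{1/2}$ for as long as possible. Each has signal above $\bar\Phi(c)^{1/2}$, so by (3.3) there are $O(C_0^8)$ of them. On their orthogonal complement, the signal is at most $5\bar\Phi(c)^{1/2}$.

Let $\hat V$ be a space of dimension $D$ that contains $V_1$ and all these vectors. ////

### 4.5 Indirect observation

**Proof of Lemma 3.4** Let $v$ be nonrandom and bounded, and let $\xi\sim\mathcal N(0,\varsigma^2\mathbb I_k/k)$ with $\varsigma$ fixed. We first show that, uniformly over $\mathcal H_k$,
$$e^{\varsigma^2/2}F(v+\xi)=F(v)+o_P(1),\qquad\big|e^{\varsigma^2/2}G(v+\xi)-G(v)\big|=o_P(1). \tag{4.8}$$

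Let $(\xi_\ell)_{0\le\ell\le\varsigma^2}$ be a Brownian motion with covariance $\ell\,\mathbb I_k/k$. Put
$$e_\ell(x)=\exp\big(i(v+\xi_\ell)'x+\ell/2\big),\qquad a(x)=\tfrac12(1-|x|^2/k).$$
By Itô's formula,
$$\begin{aligned}de_\ell&=ie_\ell\,x'd\xi_\ell+a\,e_\ell\,d\ell,\\ d\big[(x-i\xi_\ell)e_\ell\big]&=ie_\ell\,(xx'-\mathbb I_k-i\xi_\ell x')\,d\xi_\ell+e_\ell\big[(x-i\xi_\ell)\,a+x/k\big]\,d\ell .\end{aligned}$$
Integrate both equations against $f\gamma$.

*Drift terms.* By (3.3) with $m=k$, we have $\mathrm E|fa|=O(k^{-1/8})$. With (3.2) and Cauchy–Schwarz,
$$\sup_{|u|=1}\mathrm E|fa|(1+|u'x|)=O(k^{-1/16}).$$
So the drifts tend to 0 in norm.

*Martingale terms.* The real and imaginary parts of $\mathrm E\,fe_\ell(xx'-\mathbb I_k)$ have bounded operator norm, by (3.2). They have nuclear norm $O(k^{7/8})$, by (3.3) applied to their positive and negative eigenspaces. So their squared Frobenius norms are $O(k^{7/8})$. The other coefficients have Frobenius norm $O(1+|\xi_\ell|)$. The expected quadratic variations are therefore $O(k^{-1/8})$. This proves (4.8).

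Next we construct, by induction, statistics
$$y_m=v_m+\xi^{(m)}+o_P(1).$$
Here the $\xi^{(m)}\sim\mathcal N(0,\varsigma_m^2\mathbb I_k/k)$ are independent, the $\varsigma_m$ are known constants, and $o_P(1)$ refers to the Euclidean norm. For $m\le D$ take $y_m=v_m$.

Suppose $v_m=\operatorname{Re}G(v_t)$; imaginary parts are treated alike. Put $y=\sum t_jy_j$ and $\varsigma^2=\sum t_j^2\varsigma_j^2$. By (3.2), $F$ and $G$ are Lipschitz on bounded sets, uniformly in $k$. So (4.8) gives
$$e^{\varsigma^2/2}F(y)=F(v_t)+o_P(1),\qquad e^{\varsigma^2/2}G(y)=G(v_t)+o_P(1).$$

Take a fresh copy of $Z^\circ$ with weight $\delta_m=\delta2^{-m}$. It estimates $F(y)$, and hence $F(v_t)$, with error $o_P(1)$. It also estimates $\operatorname{Re}\Gamma(y)$. Given the past, that error is centered normal, with a known covariance at most $\mathbb I_k/(\delta_mk)$. Add independent normal noise to make the covariance equal to this bound.

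Substituting these estimates in $e^{\varsigma^2/2}\operatorname{Re}G(y)$ defines $y_m$, with $\varsigma_m^2=e^{\varsigma^2}/\delta_m$.

Finally, $y_j'y_l-\varsigma_j^2\,\mathbf I(j=l)$ is consistent for $v_j'v_l$. ////

### 4.6 Existence of the center

**Proof of Lemma 3.5** Put $\sigma=1+4\delta$. Choose $\delta$ and $N\ge N_1$ so that the bounds of Lemma 4.2 exceed $B$ by less than $\varepsilon/4$ on $[0,\bar\rho+1]$. For $B_{\rm un}$, this is possible by taking $c=\lceil2\sqrt{\log^+(1/\rho)}\rceil$ in $\kappa$. If this $c$ exceeds $N$, then $\rho(\rho+\sigma)$ is already small.

Suppose the assertion fails for infinitely many $k$. By Helly's theorem, for each such $k$ there are $J=D+1$ plausible functions
$$h_i^k=\rho_i^k+(b_i^k)'x+f_i^k$$
for which (3.6) has no common solution.

*A common space.* Pass to a subsequence along which, for each $i$, the radius $\rho_i^k$ and all inner products among $b_i^k,v_1(f_i^k),v_2(f_i^k),\dots$ converge. The limits are the inner products of vectors $b_i^\infty,v_1,v_2,\dots$ in a Hilbert space.

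By plausibility, the limits $v_j'v_l$ do not depend on $i$. So we may identify the closed spans of the $v_m$ with one space $\mathcal V$, and $\hat V$ with the span of $v_1,\dots,v_D$. Let $b_i$ be the projection of $b_i^\infty$ on $\mathcal V$, and let $\beta_i$ be the length of the remainder. Let $V$ be spanned by $\hat V$ and $b_1,\dots,b_J$.

Approximate a basis of $V$ by vectors $v_t$. A diagonal argument and Gram–Schmidt orthonormalization then give linear isometries $\iota_i^k\colon V\times\mathbb R\to\mathbb R^k$. They map $v_j$ to $v_j(f_i^k)$ for $j\le D$, and satisfy
$$\iota_i^k(b_i,\beta_i)-b_i^k\to0,\qquad|\iota_i^kv-v_t(f_i^k)|\to|v-v_t|,\qquad\iota_i^k(0,1)'\,v_m(f_i^k)\to0,$$
for all $v\in V$, all $t$, and all $m$. If $\beta_i=0$, choose $\iota_i^k(0,1)$ orthogonal to $\iota_i^kV$ and to the first $k/2$ vectors $v_m(f_i^k)$.

*Limit measures.* Map $h_i^k\gamma$ to $V\times\mathbb R$ by the transpose of $\iota_i^k$. By (3.2), along a further subsequence these measures converge against all continuous functions of at most quadratic growth. The limits have the form
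$$h_i=(\rho_i+b_i'x+\beta_i\zeta)\gamma+f_i\ \ge\ -q_i\gamma,\qquad q_i\ge0,\quad\|q_i\|\le\tau .$$

The $v_t$ are dense in $\mathcal V$, and $F$ and $\Gamma$ are uniformly Lipschitz. The limits of $F(v_t)$ do not depend on $i$. So the marginals of the $f_i$ on $V$ have the same Fourier transform, which is (C1).

Each $\Gamma(v_t)=G(v_t)+iv_tF(v_t)$ is a finite combination of the $v_m$, with bounded coefficients. So $\int\zeta e^{iv'x}df_i=0$ for all $v\in V$, which is (C2).

The bounds (3.5) pass to the limit as weak inequalities.

*Restoring positivity.* Add to every $h_i$ the same measure $q\gamma$, where
$$q(x,\zeta)=\tau+\sum_{j=1}^J\big(q_j(x,\zeta)+q_j(x,-\zeta)\big).$$
This makes the measures nonnegative. It preserves (C1), and it preserves (C2) because $q$ is even in $\zeta$.

It changes the radii, the $b_i$, and the integrals in (C3) by $O(\|q\|)$. Here
$$\|q\|=O\big(m_0^{24}e^{-\sqrt{m_0}}\big),$$
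which is arbitrarily small for large $m_0$. So we have a configuration. All radii increase strictly and by the same amount. Hence equal radii stay equal, and the downward jump of $B_{\rm un}$ at $\rho_1$ does no harm.

Lemma 4.2 now gives a $t\in\hat V$ which, for large $k$, solves (3.6) for all of $h_1^k,\dots,h_J^k$. This is a contradiction. ////

### 4.7 Return to the sample

**Proof of Theorems 2.1(b) and 2.2, and of the upper bound in Theorem 2.1(d)** Fix $\varepsilon\in(0,1)$ and $\bar\rho$.

*Localization.* Compute Tukey's median $\tilde\theta$ from $m=\lceil\varepsilon n\rceil$ observations. Chen, Gao and Ren (2018; Theorem 2.1) show the following, for contamination $e<\frac15$ and $(k+y)/m$ small enough. With probability at least $1-2e^{-y}$,
$$|\tilde\theta-\theta|^2\le C\big(e^2+(k+y)/m\big).$$
Center the other $n'=n-m$ observations at $\tilde\theta$. For some $A=A(\varepsilon,\bar\rho)$, their parameter is $\epsilon_{n'}\Delta$ with $|\Delta|\le A$, except with probability $2e^{-k}$. Their contamination is at most $\rho\,\epsilon_{n'}$.

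Our final estimate will lie within $A\epsilon_{n'}$ of $\tilde\theta$. By the exponential tail, the exceptional event therefore contributes $o(k)$ to $\operatorname{maxMSE}_k$.

*Normal approximation.* For fixed $k$, choose a finite partition $\Pi$ of $\mathbb R^k$, into cells of positive measure, with $\|x-\mathrm E(x|\Pi)\|\le1/k$. Up to $O(1/n)$, the cell probabilities are those of the density
$$1+\epsilon_{n'}\big(\Delta'\mathrm E(x|\Pi)+g-\rho\big).$$
Here $g\ge0$ is constant on cells and $\mathrm E\,g=\rho$. The parameters $(\Delta,g)$ range over a compact set.

After smoothing with uniform noise, the standardized cell counts converge to their normal limit in total variation, uniformly in these parameters (Carter 2002). Fill in independent white noise on the constants and on the orthogonal complement of the $\Pi$-measurable functions.

In the limit $n\to\infty$, the result is (3.1) with $\mathrm E(x|\Pi)$ in place of $x$. Its law is within total variation distance $A/\sqrt k$ of (3.1) itself.

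*Conclusion.* Apply Proposition 3.1, project $\hat\Delta$ on the ball of radius $A$, and put $S_n=\tilde\theta+\epsilon_{n'}\hat\Delta$. Outside the exceptional event the normalized loss is bounded. So, uniformly in the allowed $\rho\le\bar\rho$,
$$k^{-1}\operatorname{maxMSE}_k(S,\rho\sqrt k)\le\frac{1+B(\rho)+\varepsilon}{1-\varepsilon}+o(1).$$
Let $\varepsilon\to0$ and $\bar\rho\to\infty$ slowly enough with $k$. This proves (2.1) and Theorem 2.2.

Since $\rho+\rho^2\le\frac\pi2\rho^2$ for $\rho\ge2/(\pi-2)$, part (a) yields (2.2). Since $B_{\rm un}(\rho)\sim4\rho^2\log(1/\rho)$ as $\rho\to0$, the upper bound in (d) follows. ////

## 5 Tabulated Bounds

The table evaluates Theorem 2.1(a) and (b), as bounds on $k^{-1}R_k(\rho\sqrt k)$ for $k\to\infty$. The ratio of the two bounds never exceeds 1.257. For every ALE, the corresponding risk is at least $1+k\rho^2$.

| $\rho$ | 0 | 0.25 | 0.5 | 1 | 1.5 | $2/(\pi-2)$ | 2 | 3 |
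|---|---|---|---|---|---|---|---|---|
| lower | 1 | 1.098 | 1.393 | 2.571 | 4.534 | 5.821 | 7.283 | 15.137 |
| upper | 1 | 1.313 | 1.750 | 3.000 | 4.750 | 5.821 | 7.283 | 15.137 |
| ratio | 1 | 1.195 | 1.257 | 1.167 | 1.048 | 1 | 1 | 1 |
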